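\documentclass[12pt]{amsart}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{setspace}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}

\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Rental harmony with roommates, by counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\singlespacing
\begin{abstract}
Azrieli and Shmaya proved that the rent of a house can be divided without envy when the rooms have given capacities that add up to the number of agents. Preferences may depend on all the prices, provided that they have closed graphs and that every agent likes at least one room and likes all free rooms. We give a short proof of this theorem from Brouwer's fixed point theorem and the pigeonhole principle. It uses no matching theorem, no triangulation, and no reduction to rooms of capacity one. The same argument recovers their companion results on cake cutting and on exchange economies, under their assumptions.
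\end{abstract}

\onehalfspacing

\section{Introduction}

A division of the rent of a house is \emph{envy-free} if the tenants can be housed so that each of them gets one of her favorite rooms at the posted prices. Su~\cite{su-99} named this state \emph{rental harmony} and proved its existence for rooms that hold one tenant each. Azrieli and Shmaya~\cite{azr-14} extended the result to $n$ agents and $m$ rooms whose capacities add up to $n$. They assume only that every agent likes some room at any prices, that she likes all free rooms, and that her preferences have a closed graph. This note gives a simpler proof of their theorem.

The proofs we know of take one of two routes. The first finds prices at which every \emph{set} of rooms is in sufficient demand, and then extracts an assignment with Hall's marriage theorem. Azrieli and Shmaya obtain the prices from the K-K-M-S theorem. Segal-Halevi~\cite{seg-22}, who treats a wider class of preferences, obtains them from a result of Meunier and Su~\cite{meu-19} on multiple Sperner labelings. The averaging method of Gale~\cite{gal-84}, used also in~\cite{fri-19}, likewise ends with a matching argument. The second route is due to Segal-Halevi and Suksompong. They reduce the cake-cutting version of the problem to the case of capacity one~\cite{seg-21}, and pass from cakes to chores by another reduction~\cite{seg-23}. This leaves the theorem for capacity one~\cite{str-80,su-99} to be proved separately.

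Our proof needs neither the matching step nor the reductions. Hall's theorem enters the first route because an agent who likes two rooms is counted in the demand for both. We avoid this by letting each agent \emph{bid} for at most one room. She has her own fine grid on the simplex of prices, keeps her bid fixed inside each cell, and abstains on the walls between cells. The grids are staggered so that at most $m-1$ agents abstain at once. The remaining $n-m+1$ bids are just enough to guarantee that some room has as many bidders as places. Brouwer's theorem then gives prices at which this holds for every room that is not free. Since different rooms have different bidders, the assignment can be read off directly.

The closest earlier argument is that of Stromquist~\cite{str-80}, who removes ties in cake cutting, with one agent per piece, by giving each agent a differently shifted grid.\footnote{This description of Stromquist's proof is from memory. Nothing below depends on it.} The grids are his idea. The bound on the number of shifted grids whose walls pass through a point is familiar from the work of Kolmogorov~\cite{kol-57} and Ostrand~\cite{ost-65} on superpositions of functions, and the way we apply Brouwer's theorem to an open cover is standard. Our contribution is the observation that this bound is exactly what the pigeonhole principle needs in order to handle arbitrary capacities, and the resulting direct proof.

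Section~\ref{sec-theorem} contains the theorem and its complete proof. Section~\ref{sec-variations} derives the two variations considered in~\cite{azr-14}, and Section~\ref{sec-comments} makes two further comments. Brouwer's theorem, the only outside result we use, is stated in Appendix~\ref{sec-brouwer}.

\section{Theorem and proof}\label{sec-theorem}

The \emph{agents} are $N=\{1,\ldots,n\}$ and the \emph{rooms} are $R=\{1,\ldots,m\}$. Room $r$ has a positive integer \emph{capacity} $c[r]$, and $\sum_{r\in R}c[r]=n$. Write $F$ for the set of assignments $f:N\to R$ that put exactly $c[r]$ agents in each room $r$. The possible divisions of the rent form the simplex
\[
\Delta(R)=\Big\{p\in[0,1]^R ~:~ \sum_{r\in R}p[r]=1\Big\},
\]
with the metric given by $\|p-q\|=\max_r|p[r]-q[r]|$. Open and closed sets are relative to $\Delta(R)$. Put $\supp(p)=\{r: p[r]>0\}$, and call the other rooms \emph{free} at $p$.

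Let $L_i(p)\subseteq R$ be the set of rooms that agent $i$ likes at prices $p$. The assumptions are those of~\cite{azr-14}. For all $i\in N$, $r\in R$ and $p\in\Delta(R)$:

\medskip
\noindent (A1) $L_i(p)$ is not empty.\\
(A2) If $p[r]=0$ then $r\in L_i(p)$.\\
(A3) The set $\{q\in\Delta(R): r\in L_i(q)\}$ is closed.
\medskip

\begin{theorem}[Azrieli and Shmaya]\label{thm-main}
If (A1), (A2) and (A3) hold, then there are $p^*\in\Delta(R)$ and $f^*\in F$ with $f^*(i)\in L_i(p^*)$ for all $i\in N$.
\end{theorem}

\begin{proof}
Fix a positive integer $k$. The \emph{marks} of agent $i$ are the numbers $j/k$, where $j$ is an integer and $j\equiv i \pmod n$. They cut the real line into open intervals of length $n/k$. A \emph{cell} of agent $i$ is a nonempty set of the form
\[
\{p\in\Delta(R) ~:~ p[1]\in I_1,\ \ldots,\ p[m-1]\in I_{m-1}\},
\]
where $I_1,\ldots,I_{m-1}$ are among these intervals. Her cells are open and pairwise disjoint. Since the prices sum to $1$, each cell has diameter at most $mn/k$.

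In each of her cells, agent $i$ picks a point $q$ and, by (A1), a room in $L_i(q)$. She \emph{bids} for that room at every point of the cell. Outside her cells she abstains. Thus she never bids for two rooms at once, and
\begin{equation}\label{eqn-near}
\text{if $i$ bids for $r$ at $p$, then $r\in L_i(q)$ for some $q$ with $\|q-p\|\le mn/k$.}
\end{equation}
For each room $r$ let
\[
U_r=\{p\in\Delta(R) ~:~ \text{at least $c[r]$ agents bid for $r$ at $p$}\}.
\]

\begin{claim}\label{claim-cover}
The sets $U_1,\ldots,U_m$ are open and cover $\Delta(R)$.
\end{claim}
\begin{proof}
They are open because a bid made at $p$ is also made at all points near $p$. An agent abstains at $p$ only if one of $p[1],\ldots,p[m-1]$ is a mark of hers. No number is a mark of two agents, so at most $m-1$ agents abstain. The number of bids at $p$ is therefore at least
\[
n-m+1>\sum_{r\in R}(c[r]-1),
\]
and some room $r$ receives at least $c[r]$ of them.
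\end{proof}

\begin{claim}\label{claim-fixed}
For any open cover $V_1,\ldots,V_m$ of $\Delta(R)$ there is $p\in\Delta(R)$ such that $p\in V_r$ for all $r\in\supp(p)$.
\end{claim}
\begin{proof}
Let $h_r(p)$ be the distance from $p$ to $\Delta(R)\setminus V_r$, or $1$ if that set is empty. Then $h_r$ is continuous, positive on $V_r$, and zero elsewhere. By Brouwer's theorem, the map
\[
p\mapsto \frac{(h_1(p),\ldots,h_m(p))}{h_1(p)+\cdots+h_m(p)}
\]
of $\Delta(R)$ into itself has a fixed point $p$. If $p[r]>0$ then $h_r(p)>0$, so $p\in V_r$.
\end{proof}

Let $p_k$ be the point that Claim~\ref{claim-fixed} gives for the cover $U_1,\ldots,U_m$. Fill each room $r\in\supp(p_k)$ with $c[r]$ of the agents who bid for it at $p_k$. No agent is used twice, as nobody bids for two rooms. The agents left over are exactly as many as the places in the free rooms, so put them there in any way. This defines $f_k\in F$. By \eqref{eqn-near} for the first group of agents and (A2) for the second, every agent $i$ has a point $q_{k,i}\in\Delta(R)$ with
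\begin{equation}\label{eqn-approx}
f_k(i)\in L_i(q_{k,i}) \qquad\text{and}\qquad \|q_{k,i}-p_k\|\le mn/k.
\end{equation}

Now let $k\to\infty$. Since $F$ is finite and $\Delta(R)$ is compact, there is a subsequence along which $f_k$ is a constant $f^*$ and $p_k$ converges to some $p^*$. Along it $q_{k,i}\to p^*$ for every $i$, so $f^*(i)\in L_i(p^*)$ by (A3).
\end{proof}

\section{Variations of the problem}\label{sec-variations}

The two propositions in this section are also from~\cite{azr-14}. They are not needed for Theorem~\ref{thm-main}.

\subsection{Cake cutting and chore division}

When $p[r]$ is the size of a piece of cake, or the payment for a chore, agents avoid the options with $p[r]=0$. Accordingly, (A2) is replaced by the following condition, for all $i$, $r$ and $p$:

\medskip
\noindent (A2$^*$) If $p[r]=0$ then $r\notin L_i(p)$.
\medskip

The same bids settle this case. We only shift the indices of the cover cyclically, a device borrowed from Frick, Houston-Edwards and Meunier~\cite{fri-19}.

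\begin{proposition}\label{pro-cake}
If (A1), (A2$^*$) and (A3) hold, then there are $p^*\in\Delta(R)$ and $f^*\in F$ with $f^*(i)\in L_i(p^*)$ for all $i\in N$.
\end{proposition}
\begin{proof}
By (A2$^*$), (A3) and compactness, there is $\delta>0$ such that $q[r]\ge\delta$ whenever some agent likes $r$ at $q$. Take $k>mn/\delta$ and define the bids and the sets $U_r$ as before. Property \eqref{eqn-near} and Claim~\ref{claim-cover} still hold, since they use only (A1). By \eqref{eqn-near} and $c[r]\ge1$, every $p\in U_r$ has $p[r]>0$.

Apply Claim~\ref{claim-fixed} to the cover $V_r=U_{r+1}$, with indices modulo $m$. The resulting point $p_k$ satisfies
\[
p_k[r]>0\quad\Longrightarrow\quad p_k\in U_{r+1}\quad\Longrightarrow\quad p_k[r+1]>0.
\]
Some coordinate of $p_k$ is positive, so going around the cycle shows that $p_k$ lies in every $U_r$. Filling each room with its bidders gives $f_k\in F$ satisfying \eqref{eqn-approx}, and we pass to the limit as before.
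\end{proof}

\subsection{Equilibrium in a discrete exchange economy}

In Gale's model~\cite{gal-84} there is no fixed total rent, and the sets $L_i(p)$ are defined for all $p$ in the cube $C(R)=[0,1]^R$. Assumption (A3) is now read on $C(R)$, and the other two assumptions become, for all $i$, $r$ and $p$:

\medskip
\noindent (A1$'$) $L_i(p)$ is not empty, unless all prices equal $1$.\\
(A2$'$) If $p[r]=1$ then $r\notin L_i(p)$.
\medskip

\begin{proposition}
If (A1$'$), (A2$'$) and (A3) hold, then there are $p^*\in C(R)$ and $f^*\in F$ with $f^*(i)\in L_i(p^*)$ for all $i\in N$.
\end{proposition}
\begin{proof}
As in~\cite{azr-14,gal-84}, we change variables. Define a continuous map $\pi:\Delta(R)\to C(R)$ by $\pi(x)[r]=1-x[r]/\max_s x[s]$. Some coordinate of $\pi(x)$ is $0$, and $\pi(x)[r]=1$ whenever $x[r]=0$. Hence the preferences $x\mapsto L_i(\pi(x))$ satisfy (A1), (A2$^*$) and (A3). Proposition~\ref{pro-cake} gives a solution $(x^*,f^*)$ for them, and we take $p^*=\pi(x^*)$.
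\end{proof}

\section{Final comments}\label{sec-comments}

\subsection{On assumption (A3)}
The proof of Theorem~\ref{thm-main} uses (A3) only in its last sentence. So under (A1) and (A2) alone, \eqref{eqn-approx} shows that for every $\varepsilon>0$ there are prices $p$ and an assignment in $F$ such that each agent likes her room at some prices within $\varepsilon$ of $p$.

\subsection{On the use of Brouwer's theorem}
Every proof of Theorem~\ref{thm-main} is also a proof of Brouwer's theorem, so the one tool we use cannot be replaced by a weaker one. Indeed, given a continuous $\varphi:\Delta(R)\to\Delta(R)$, let all agents have the preferences $L_i(p)=\{r:\varphi(p)[r]\ge p[r]\}$. These satisfy (A1), (A2) and (A3). At a solution $p^*$ every room is occupied, so $\varphi(p^*)[r]\ge p^*[r]$ for all $r$. Both sides sum to $1$, and hence $\varphi(p^*)=p^*$.

\appendix

\section{Brouwer's theorem}\label{sec-brouwer}

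\begin{theorem}[Brouwer~\cite{bro-11}]
For every continuous map $\varphi:\Delta(R)\to\Delta(R)$ there is $p\in\Delta(R)$ with $\varphi(p)=p$.
\end{theorem}

\end{document}
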